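\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\ci{\perp}
\def\nci{\not\perp}
\def\ra{\rightarrow}
\def\sd{\mathbin{\triangle}}
\newcommand{\gs}[1]{\langle #1 \rangle}

\begin{document}

\title[Reading Dependencies is PSPACE-Hard]{Reading Dependencies from Graphical Models under Weak Transitivity and Composition is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subject of this paper is the set of dependencies that a graphical model forces. Suppose that all we know about an independence model is its graph and that it is a graphoid satisfying weak transitivity and composition. We prove that deciding whether a given dependence must hold is PSPACE-hard. This is so for Bayesian networks, for Markov networks and for covariance graphs. Hence, unless P $=$ PSPACE, no efficient graphical criterion identifies exactly the forced dependencies and, unless NP $=$ PSPACE, they do not even have short certificates.

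The same construction shows that the implication problem is PSPACE-hard for semigraphoids, graphoids, compositional graphoids and gaussoids.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The subject of this paper is what the graph of an independence model says about dependence. For independence, the answer is classical: A separation criterion identifies, in linear time, exactly the independencies common to all the models with that graph \citep{Pearl1988}. Lack of separation does not imply dependence unless one assumes faithfulness. Still, every edge of a minimal graph stands for a dependence, and further dependencies follow from these.

Graphical criteria for reading such dependencies were first given by \citet{Bouckaert1995}, for graphoids. More can be read when the graphoid also satisfies weak transitivity and composition, as regular Gaussian distributions do. We call such models WTC graphoids. There are criteria for Markov networks \citep{Penaetal2009}, where composition is not needed, for Bayesian networks that are polytrees \citep{Pena2007}, for covariance graphs \citep{Pena2013a}, and for some graphs with both undirected and bidirected edges \citep{Pena2013b}. Roughly, they report a dependence when exactly one path carries it. They are complete in a restricted sense: They find every dependence that has a derivation without case distinctions in which each independence used is a separation in the graph.

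The proper counterpart of separation would be a criterion that finds \emph{every} dependence common to all the WTC graphoids with the given graph. We call such a criterion strongly complete. \citet{Penaetal2009} and \citet{Pena2013a} ask whether their criteria are complete in this sense, and show that they are not. As far as we are aware, it has remained open whether some other criterion is, for any of the three basic families of graphs, and no hardness result was known.

We answer this question in the negative, under the usual complexity assumptions. Section \ref{sec:mazes} encodes a polynomial space computation as a walk through conditioning sets, and builds WTC graphoids in which two variables are independent along that walk. Section \ref{sec:reading} contains the main result: Reading dependencies is PSPACE-hard for covariance graphs, Markov networks and Bayesian networks.

Section \ref{sec:implication} draws a second conclusion from the construction. It concerns the implication, or membership, problem: Does a statement follow from a list of statements by the graphoid properties? This problem is polynomial for special lists, such as marginal statements \citep{Geigeretal1991}, and \citet{Matus2002} showed that semigraphoid derivations can be exponentially long. We prove that it is PSPACE-hard for every class of models between the WTC graphoids and the semigraphoids. Implication among discrete probability distributions is a different problem, which is undecidable \citep{Li2022,KuhneandYashfe2022}.

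\section{Preliminaries}\label{sec:preliminaries}

This section fixes the terminology and collects the known facts that we need. Throughout, $V$ is a finite set. We write unions by juxtaposition, omit the braces of singletons, and denote symmetric difference by $\sd$.

An independence model $p$ is a set of statements $X \ci_p Y \mid Z$, with $X, Y, Z \subseteq V$ disjoint, that includes those with $X$ or $Y$ empty. It may have the following properties.
\begin{itemize}
\item Symmetry: If $X \ci Y \mid Z$, then $Y \ci X \mid Z$.
\item Decomposition: If $X \ci YW \mid Z$, then $X \ci Y \mid Z$.
\item Weak union: If $X \ci YW \mid Z$, then $X \ci Y \mid ZW$.
\item Contraction: If $X \ci Y \mid ZW$ and $X \ci W \mid Z$, then $X \ci YW \mid Z$.
\item Intersection: If $X \ci Y \mid ZW$ and $X \ci W \mid ZY$, then $X \ci YW \mid Z$.
\item Composition: If $X \ci Y \mid Z$ and $X \ci W \mid Z$, then $X \ci YW \mid Z$.
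\item Weak transitivity: If $X \ci Y \mid Z$ and $X \ci Y \mid Zk$ for an element $k \notin XYZ$, then $X \ci k \mid Z$ or $k \ci Y \mid Z$.
\end{itemize}
A semigraphoid has the first four, a graphoid the first five, and a WTC graphoid all seven. We use symmetry and decomposition without mention.

In the covariance graph of $p$, the nodes $a$ and $b$ are adjacent exactly when $a \nci_p b$. In the Markov network of $p$, they are adjacent exactly when $a \nci_p b \mid V \setminus ab$. A directed acyclic graph $G$ is a Bayesian network of $p$ if all its d-separations hold in $p$, and this fails once any edge is deleted. Fix a topological order of $G$, and let $pa(v)$ and $pr(v)$ be the parents and the predecessors of $v$. If $p$ is a graphoid, then $G$ is a Bayesian network of $p$ if and only if
\begin{equation}\label{eq:bn}
u \in pa(v) \iff u \nci_p v \mid pr(v) \setminus u \qquad \text{for all $v$ and all $u \in pr(v)$}
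\end{equation}
\citep{VermaandPearl1988,Pearl1988}. In that case,
\begin{equation}\label{eq:edge}
u \nci_p v \mid S \qquad \text{whenever $u \in pa(v)$ and $pa(v) \setminus u \subseteq S \subseteq pr(v) \setminus u$.}
\end{equation}
Indeed, $v \ci_p pr(v) \setminus Su \mid Su$, so a failure of \eqref{eq:edge} would contradict \eqref{eq:bn} by contraction and weak union.

\begin{definition}
A covariance graph, Markov network or Bayesian network $G$ \emph{forces} $X \nci Y \mid Z$ if this dependence holds in every WTC graphoid that has $G$ as its graph of that type.
\end{definition}

The cube of $V$ has the subsets of $V$ as vertices. We call its edges $\{K, Kw\}$ \emph{links}. The \emph{square} $(ab|K)=(ba|K)$ is the face with corners $K$, $Ka$, $Kb$ and $Kab$, the last being its top corner. A \emph{gaussoid} \citep{LnenickaandMatus2007} is a set of squares that satisfies the following implications.
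\begin{itemize}
\item[G1:] $(ab|K)$ and $(ac|Kb)$ imply $(ac|K)$ and $(ab|Kc)$.
\item[G2:] $(ab|Kc)$ and $(ac|Kb)$ imply $(ab|K)$ and $(ac|K)$.
\item[G3:] $(ab|K)$ and $(ac|K)$ imply $(ab|Kc)$ and $(ac|Kb)$.
\item[G4:] $(ab|K)$ and $(ab|Kc)$ imply $(ac|K)$ or $(bc|K)$.
\end{itemize}
Each instance involves only the squares of one three-dimensional face of the cube. The next three lemmas are known \citep{LnenickaandMatus2007,Matus2005,Boegeetal2019}. We include their short proofs.

\begin{lemma}\label{lem:gaussoid}
Given a gaussoid $p$, let $X \ci_p Y \mid Z$ mean that $(xy|Z) \in p$ for all $x \in X$ and $y \in Y$. This defines a WTC graphoid.
\end{lemma}

\begin{proof}
Fix $x$, and call a link $\{K,Kw\}$ in the cube of $V \setminus x$ free if $(xw|K) \in p$. By G1--G3, two free links at a vertex span a square of free links. By induction, any free links at a vertex span a subcube of free links. Hence $X \ci_p Y \mid Z$ holds if and only if, for each $x \in X$, all the links between $Z$ and $ZY$ are free. Moreover, two free subcubes with a common vertex span a free subcube. The former fact gives decomposition and weak union, and the latter gives contraction, intersection and composition. Symmetry is clear. Finally, under the antecedent of weak transitivity, if $(xk|Z) \notin p$ for some $x \in X$, then G4 gives $(yk|Z) \in p$ for all $y \in Y$.
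\end{proof}

We identify a gaussoid with this WTC graphoid. By weak union, $X \ci_p Y \mid Z$ holds if and only if $p$ contains all the squares $(xy|K)$ with $x \in X$, $y \in Y$ and $Z \subseteq K \subseteq XYZ \setminus xy$.

All the matrices below are complex and symmetric, rather than Hermitian. A matrix $\Sigma$ is \emph{regular} if every principal submatrix $\Sigma_K$ is invertible. For $a,b \notin K$, let $\Sigma_{ab|K} = \Sigma_{ab} - \Sigma_{aK} \Sigma_K^{-1} \Sigma_{Kb}$. Then $\Sigma_{cc|K} \neq 0$ and
\begin{equation}\label{eq:schur}
\Sigma_{ab|Kc} = \Sigma_{ab|K} - \Sigma_{ac|K} \Sigma_{bc|K} / \Sigma_{cc|K}.
\end{equation}
Let $\gs{\Sigma}$ be the set of squares $(ab|K)$ with $\Sigma_{ab|K}=0$. We call some entries of a matrix \emph{generic} if they are algebraically independent over the field generated by the other entries. Adding rows and columns with generic diagonal entries to a regular matrix keeps it regular. This is because each new principal minor is a polynomial in those entries whose leading coefficient is an old principal minor.

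\begin{lemma}\label{lem:matrix}
If $\Sigma$ is regular, then $\gs{\Sigma}$ is a gaussoid.
\end{lemma}

\begin{proof}
G1, G3 and G4 are immediate from \eqref{eq:schur}. The antecedent of G2 gives $\Sigma_{ab|K} (\Sigma_{bb|K} \Sigma_{cc|K} - \Sigma_{bc|K}^2) = 0$, and the second factor is nonzero by regularity. The same applies to $\Sigma_{ac|K}$.
\end{proof}

\emph{Translation} by $S \subseteq V$ is the symmetry $K \mapsto K \sd S$ of the cube. It sends the squares that make up the statement $X \ci Y \mid Z$ to those that make up $X \ci Y \mid (Z \sd S) \setminus XY$.

\begin{lemma}\label{lem:translation}
The translate of a gaussoid by $S$ is a gaussoid. If $\Sigma$ is regular and $R = V \setminus S$, then the translate of $\gs{\Sigma}$ is $\gs{\Sigma'}$ for the regular matrix
\[
\Sigma' = \begin{pmatrix} -\Sigma_S^{-1} & \Sigma_S^{-1} \Sigma_{SR} \\ \Sigma_{RS} \Sigma_S^{-1} & \Sigma_R - \Sigma_{RS} \Sigma_S^{-1} \Sigma_{SR} \end{pmatrix}.
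\]
\end{lemma}

\begin{proof}
G1--G3 say that two adjacent squares of a three-dimensional face imply their opposites. Given this, G4 says that two opposite squares imply some third one. Both conditions are invariant under translation.

The determinant formula for principal pivots \citep{Tsatsomeros2000} states that $\det \Sigma'_K = (-1)^{|K \cap S|} \det \Sigma_{K \sd S} / \det \Sigma_S$ for all $K$. This proves the second claim, since $(ab|K) \in \gs{\Sigma}$ if and only if $\det \Sigma_{Ka} \det \Sigma_{Kb} = \det \Sigma_K \det \Sigma_{Kab}$.
\end{proof}

\section{Mazes of Conditioning Sets}\label{sec:mazes}

In this section, we develop the construction shared by all our reductions. Whether two variables $s$ and $t$ are independent does not change if we condition on one more variable that is irrelevant to one of them. So an independence can travel through the cube of conditioning sets. We first make its route follow a computation. We then show that the WTC graphoid properties cannot take it anywhere else.

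\begin{definition}
A \emph{maze} over $U$ is a matrix $\Lambda$ over $U \cup \{s,t\}$ such that $\Lambda_U$ is regular and the entries $\Lambda_{ss}$, $\Lambda_{tt}$ and $\Lambda_{st}$ are left unspecified. A link $\{K,Kw\}$ of the cube of $U$ is \emph{open} if $\Lambda_{sw|K} \Lambda_{tw|K} = 0$. A \emph{region} is a connected component of the graph on the subsets of $U$ formed by the open links.

A \emph{rule} of the maze is a statement $k \ci Be \mid C$, with $k$, $B$ and $C$ in $U$ and $e \in \{s,t\}$, such that $\Lambda_{kw|C}=0$ for all $w \in Be$. It \emph{covers} the links $\{K,Kk\}$ with $C \subseteq K \subseteq BC$.
\end{definition}

\begin{lemma}\label{lem:travel}
Let $p$ be a semigraphoid with composition that contains a rule covering $\{K,Kk\}$. Then $s \ci_p t \mid K$ if and only if $s \ci_p t \mid Kk$.
\end{lemma}

\begin{proof}
Weak union gives $e \ci_p k \mid K$. Then, composition and weak union give the ``only if'' part, and contraction gives the ``if'' part.
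\end{proof}

\subsection{Encoding a Computation}\label{sec:encoding}

For the rest of the paper, fix a PSPACE-complete language and an input. We speak of the \emph{accepting case} and the \emph{rejecting case}, depending on whether the input is in the language.

A gate has a target bit and at most two other control bits. It flips the target if all the controls are 1. A program is a list of gates. Its run starts from the zero vector and passes through the list again and again. The following lemma is a standard use of the reversible simulations of \citet{Bennett1973,Bennett1989}.

\begin{lemma}\label{lem:program}
One can compute in polynomial time a program, one of its bits called the flag, and a vector $\omega$ in which the flag is 1, with the following property. In the accepting case, some pass of the run ends with the vector $\omega$. In the rejecting case, the flag is never flipped.
\end{lemma}

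\begin{proof}
Take a deterministic polynomial space machine for the language with a single accepting configuration. Encode its configurations with $d$ bits, so that the initial one is $0$ and the accepting one is $w \neq 0$. Let $\varphi$ be the successor function, which fixes the halting configurations. The input is accepted if and only if $\varphi^{2^d}(0)=w$.

Take $d$-bit registers $R_{in}, R_{out}, R_1, \ldots, R_d$. Let $P_0(a,b)$ be the involution that adds $\varphi(R_a)$ to $R_b$ modulo 2. Let $P_j(a,b)$ be the sequence $P_{j-1}(a,j)$, $P_{j-1}(j,b)$, $P_{j-1}(a,j)$. By induction, if $a$ and $b$ are distinct and outside $\{1,\ldots,j\}$, and $R_1,\ldots,R_j$ are zero, then $P_j(a,b)$ adds $\varphi^{2^j}(R_a)$ to $R_b$ and changes nothing else.

Thus, $P_d(in,out)$ is a sequence of $3^d$ involutions, and the $\tau$-th one can be read off the ternary digits of $\tau$. Add a counter $\tau$. Let $F$ apply the $\tau$-th involution and increase $\tau$ modulo $3^d$, and let it be the identity when the counter is out of range. Then, $F$ is a bijection, and both $F$ and $F^{-1}$ have circuits computable in polynomial time. Let $z$ be the vector with $R_{out}=w$ and everything else zero. It lies in the orbit of $0$ under $F$ exactly in the accepting case.

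For any circuit $\psi$, the map $(x,y) \mapsto (x, y \oplus \psi(x))$ is computed by linearly many gates, with work bits that start and end at zero \citep{Bennett1973,Toffoli1980}. The program uses this to perform
\[
(x,0) \mapsto (x,F(x)) \mapsto (0,F(x)) \mapsto (F(x),0),
\]
and then to flip a fresh flag if the result is $z$. Let $\omega$ consist of $z$, the flag 1, and zeros elsewhere.
\end{proof}

We now simulate the run by sliding tokens, in the spirit of \citet{HearnandDemaine2005}. We define a set $Q$ of \emph{sites}, partitioned into \emph{tracks}. Every site $u$ has a phase $ph(u) \in \mathbb{Z}_4$. \emph{Arcs} $u \ra v$ join sites of the same track, and satisfy $ph(v)=ph(u)+1$. \emph{Conflicts} are unordered pairs of sites of different tracks.

Each bit has a track, which is a directed cycle on four sites with phases $0,1,2,3$. The value $x \in \{0,1\}$ of the bit is represented by the site of phase $2x$.

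There is one more track, the head. It has a site $[j]$ of phase 0 for each gate $j$. For each assignment $\xi$ to the bits of that gate, it has a path
\[
[j] \ra [j,\xi,1] \ra [j,\xi,2] \ra [j,\xi,3] \ra [j+1],
\]
where the gates are numbered cyclically. Each head site allows some phases on the track of each bit $b$, and conflicts with the other sites of that track. Specifically,
\begin{itemize}
\item $[j]$ allows $\{0,2\}$, and so do the sites $[j,\xi,\cdot]$ if $b$ is not in gate $j$;
\item if $b$ is in gate $j$ and is not flipped under $\xi$, then the sites $[j,\xi,\cdot]$ allow $\{2\xi_b\}$; and
\item if $b$ is flipped under $\xi$ and $i=2\xi_b$, then $[j,\xi,1]$, $[j,\xi,2]$ and $[j,\xi,3]$ allow $\{i,i+1\}$, $\{i+1,i+2\}$ and $\{i+2\}$, respectively.
\end{itemize}

A \emph{placement} is a set with one site from each track and no conflict. A \emph{step} $I \ra J$ is a pair of placements with $J = (I \setminus u) \cup v$ for an arc $u \ra v$. We say that $u$ leaves and $v$ enters. Let $I_0$ and $I_1$ be the placements with the head at the first gate and the bits representing $0$ and $\omega$, respectively. Let $q$ be the site of phase 2 on the track of the flag, so $q \in I_1 \setminus I_0$.

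\begin{lemma}\label{lem:tokens}
Every placement has exactly one step out of it and one step into it. Let $\mathcal{O}$ be the cycle of placements through $I_0$. In the accepting case, $I_1 \in \mathcal{O}$. In the rejecting case, no member of $\mathcal{O}$ contains $q$.
\end{lemma}

\begin{proof}
A bit can move only when the head allows two consecutive phases for it. So, with the head at $[j]$, the only step is to $[j,\xi,1]$, where $\xi$ lists the current values. If nothing is flipped under $\xi$, then the head just follows its path. Otherwise, describe a placement by the last coordinate of the head and the phase of the target. The allowed pairs and the only steps between them are
\[
(1,i) \ra (1,i+1) \ra (2,i+1) \ra (2,i+2) \ra (3,i+2).
\]
In both cases, the head then reaches $[j+1]$ with the gate applied. A placement with the head at $[j+1]$ is reached from exactly one $\xi$, because a gate is a bijection. Hence the steps form a permutation of the placements that simulates the run, and Lemma \ref{lem:program} applies.
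\end{proof}

Let $U = Q \cup \{m\}$ for a new element $m$. Number the conflicts $1, 2, \ldots$, let $\nu$ be the number of tracks, and let $\iota$ be the imaginary unit. Table \ref{tab:maze} defines a matrix $\Omega$ whose entries are Gaussian integers with polynomially many bits.

\begin{table}[t]
\caption{The maze $\Omega$. Here, $u$ and $v$ are distinct sites.}\label{tab:maze}
\centering
\begin{tabular}{ll}
\hline
Entry & Value\\
\hline
$\Omega_{uu}$ & $1$\\
$\Omega_{uv}$ & $\iota$ if an arc joins $u$ and $v$,\\
 & $4^j \iota$ if $\{u,v\}$ is the $j$-th conflict, and $0$ otherwise\\
$\Omega_{su}$ & $\alpha_u = \iota^{ph(u)}$\\
$\Omega_{tu}$ & $\beta_u = \iota^{-ph(u)}$\\
$\Omega_{mu}$ & $\alpha_u - \Omega_{qu}$\\
$\Omega_{mm}$ & $\mu = 1 + 2 \sum_{u \in Q} |\Omega_{mu}|^2$\\
$\Omega_{sm}$ & $\Omega_{qm} + \mu$\\
$\Omega_{tm}$ & $\nu - \beta_q$\\
\hline
\end{tabular}
\end{table}

The real part of $\Omega_Q$ is the identity, so the real part of $\Omega_U$ is positive definite by the choice of $\mu$. Thus, $\bar{x}^{T} \Omega_K x$ has positive real part for all $K \subseteq U$ and $x \neq 0$. This shows that $\Omega_U$ is regular, i.e.\ $\Omega$ is a maze. Note also that $\Omega_I$ is the identity for every placement $I$.

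\begin{lemma}\label{lem:zeros}
Let $I$ be a placement and $w \in Q \setminus I$.
\begin{itemize}
\item[(a)] $\Omega_{sw|I}=0$ if and only if $w$ enters in the step out of $I$.
\item[(b)] $\Omega_{tw|I}=0$ if and only if $w$ leaves in the step into $I$.
\item[(c)] $\Omega_{sm|I} \neq 0$. Moreover, $\Omega_{tm|I}$ is $0$ if $q \in I$, and $-\Omega_{tq|I}$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\Omega_{sw|I} = \alpha_w - \sum_{u \in I} \Omega_{wu} \alpha_u$ and $\Omega_{tw|I} = \beta_w - \sum_{u \in I} \Omega_{wu} \beta_u$. There are two cases.
\begin{description}
\item[Case 1] $w$ conflicts with some site of $I$. Let $j$ be the largest number of such a conflict. In either expression, its term has modulus $4^j$. The other terms have total modulus at most $2 + 4 + \cdots + 4^{j-1} < 4^j$. So both expressions are nonzero. Also, $w$ cannot replace a site of $I$.
\item[Case 2] $w$ conflicts with no site of $I$. Only the site $u \in I$ on the track of $w$ can contribute to the sums, and $(I \setminus u) \cup w$ is a placement. The two expressions equal $(0, 2\beta_w)$ if $u \ra w$ is an arc, $(2\alpha_w, 0)$ if $w \ra u$ is an arc, and $(\alpha_w,\beta_w)$ otherwise.
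\end{description}
This proves (a) and (b). Next, $\Omega_{sm|I} = \mu + \Omega_{qm} - \sum_{u \in I} \Omega_{mu} \alpha_u$. This is nonzero by the choice of $\mu$, as $|x| \leq |x|^2$ for every Gaussian integer $x$. Finally, since $\alpha_u \beta_u = 1$,
\[
\Omega_{tm|I} = \nu - \beta_q - \sum_{u \in I} (\alpha_u - \Omega_{qu}) \beta_u = -\beta_q + \sum_{u \in I} \Omega_{qu} \beta_u,
\]
which gives (c).
\end{proof}

\begin{lemma}\label{lem:confined}
In the rejecting case, no set in the region of $I_0$ in $\Omega$ contains $q$.
\end{lemma}

\begin{proof}
Consider the members of $\mathcal{O}$ and the sets $I \cup J$ for the steps $I \ra J$ in $\mathcal{O}$. None contains $q$. We show that no open link leads out of this family. By Lemma \ref{lem:zeros}(b, c), both $\Omega_{sm|I}$ and $\Omega_{tm|I}$ are nonzero for every $I \in \mathcal{O}$. Let $K$ be in the family.
\begin{description}
\item[Case 1] $K \in \mathcal{O}$. The link that removes $w \in K$ is not open, as $\Omega_{sw|K \setminus w} \Omega_{tw|K \setminus w} = \alpha_w \beta_w = 1$. Nor is the link that adds $m$. By Lemma \ref{lem:zeros}(a, b), an open link that adds a site leads to the union of $K$ with its successor or its predecessor.
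\item[Case 2] $K = Iv = Ju$ for a step $I \ra J$ in $\mathcal{O}$. Removing $v$ or $u$ leads to $I$ or $J$. Any other $w \in K$ is in $I \cap J$, so $\Omega_{w,K \setminus w}=0$ and the link that removes it is not open, as in Case 1. Now let $w \in U \setminus K$. Since $\Omega_{sv|I} = \Omega_{tu|J} = 0$, equation \eqref{eq:schur} gives $\Omega_{sw|K} = \Omega_{sw|I}$ and $\Omega_{tw|K} = \Omega_{tw|J}$. Both are nonzero, because $w \neq v$ and $w \neq u$. \qedhere
\end{description}
\end{proof}

For an arc $u \ra v$, let $B_{uv}$ be the set of sites $w$ with $\Omega_{wu}=\Omega_{wv}=0$. Since $\alpha_v = \iota \alpha_u$ and $\beta_u = \iota \beta_v$, the statements
\begin{equation}\label{eq:rules}
v \ci B_{uv}\, s \mid u \qquad \text{and} \qquad u \ci B_{uv}\, t \mid v
\end{equation}
are rules of $\Omega$. If $I \ra J$ is a step along this arc, then $I \cap J \subseteq B_{uv}$. So these rules cover the links $\{I, Iv\}$ and $\{J, Ju\}$, where $Iv=Ju$.

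\begin{proposition}\label{pro:maze}
One can compute in polynomial time a maze $\Lambda$ over $U$ with entries in $\mathbb{Q}(\iota)$ and a list $\mathcal{R}$ of its rules, with the following property. In the accepting case, $\emptyset$ and $U$ are joined by a walk of links covered by $\mathcal{R}$. In the rejecting case, they lie in different regions.
\end{proposition}

\begin{proof}
We first prove this for $\Omega$, with $I_0$ and $U \setminus I_0$ in place of $\emptyset$ and $U$. The rejecting case is Lemma \ref{lem:confined}.

Put in the list the rules \eqref{eq:rules}, and $m \ci t \mid I_1$, which is a rule by Lemma \ref{lem:zeros}(c). Next, fix a shortest walk from $I_1 m$ to $U \setminus I_0$. Every set on it contains $q$ and $m$. In the columns of $U$, row $s$ of $\Omega$ is the sum of rows $q$ and $m$. Hence $k \ci s \mid K$ is a rule for each link $\{K,Kk\}$ of the walk. Add these at most $|U|$ rules to the list. In the accepting case, covered links lead from $I_0$ along $\mathcal{O}$ to $I_1$, then to $I_1 m$, and then to $U \setminus I_0$.

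Finally, give generic values to the unspecified entries of $\Omega$, and apply Lemma \ref{lem:translation} with $S=I_0$. The new entries with an index in $U$ do not depend on these values. They define $\Lambda$. Being open and being a rule are conditions on the gaussoid. So translation carries the open links, rules and covered links of $\Omega$ to those of $\Lambda$. It sends $I_0$ to $\emptyset$ and $U \setminus I_0$ to $U$.
\end{proof}

\subsection{Confining an Independence to a Region}\label{sec:splice}

A single matrix cannot tell the accepting case from the rejecting one. For instance, whatever value $\Omega_{st}$ is given, $\Omega_{st|I}$ is the same for all the placements $I$. We therefore splice the gaussoids of two matrices. That gaussoids can be assembled from pieces by checking only three-dimensional faces was used by \citet{BoegeandKahle2020} to count them. The lemma allows extra variables, which we need later.

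\begin{lemma}\label{lem:splice}
Let $V$ be the disjoint union of $U$, $H$ and $O$, with $s,t \in O$. Let $\Sigma$ be a matrix over $V$ that extends a maze over $U$, and let $T$ be a region of that maze. Suppose that
\begin{itemize}
\item[(i)] the entries $\Sigma_{st}$ and $\Sigma_{oo}$, for $o \in O$, are generic, and
\item[(ii)] every $h \in H$ has $\Sigma_{hh}=1$, $\Sigma_{h,UH \setminus h}=0$ and $\Sigma_{hs}\Sigma_{ht}=0$.
\end{itemize}
Then, $\Sigma$ is regular and there is a gaussoid $p \supseteq \gs{\Sigma}$ such that
\begin{itemize}
\item[(a)] $(st|K) \in p$ for all $K \in T$, and
\item[(b)] the top corner $A$ of any square in $p \setminus \gs{\Sigma}$ has $s,t \in A$ and $A \cap U \in T$.
\end{itemize}
\end{lemma}

\begin{proof}
For $K \subseteq UH$, let $f(K) = \Sigma_{sK} \Sigma_K^{-1} \Sigma_{Kt}$. By (ii), $f(K) = f(K \cap U)$. By \eqref{eq:schur}, a link is open if and only if $f$ has the same value at its two ends. Let $c$ be the value of $f$ on $T$, and let $\Sigma^0$ be $\Sigma$ with $\Sigma_{st}$ replaced by $c$. Both matrices are regular, since $\Sigma_{UH}$ is regular and the other diagonal entries are generic.

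First, we describe the two gaussoids. Let $\Theta$ be either matrix and $K \subseteq UH$. Let $\Gamma_K(\Theta)$ be the graph over $V \setminus K$ in which $a$ and $b$ are adjacent when $\Theta_{ab|K} \neq 0$. We claim that, for $S \subseteq O$ and distinct $a,b \notin KS$,
\begin{equation}\label{eq:path}
\Theta_{ab|KS} \neq 0 \iff \text{$\Gamma_K(\Theta)$ has an $a$--$b$ path with interior in $S$.}
\end{equation}
This is the definition when $S$ is empty. To add a node $o$ to $S$, note that in
\[
\Theta_{ab|KSo} = \Theta_{ab|KS} - \Theta_{ao|KS} \Theta_{bo|KS} / \Theta_{oo|KS}
\]
only the denominator depends on the generic entry $\Theta_{oo}$. So the left-hand side is nonzero if and only if $\Theta_{ab|KS} \neq 0$ or $\Theta_{ao|KS} \Theta_{bo|KS} \neq 0$. The existence of a path obeys the same recursion, which proves \eqref{eq:path}.

The graphs $\Gamma_K(\Sigma)$ and $\Gamma_K(\Sigma^0)$ can differ only in the edge $st$. The former always has it, and the latter lacks it exactly when $f(K)=c$. Thus, $\gs{\Sigma} \subseteq \gs{\Sigma^0}$. Let $\Delta = \gs{\Sigma^0} \setminus \gs{\Sigma}$.

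Second, we locate the squares in $\Delta$. Let $(ab|KS) \in \Delta$, with $K \subseteq UH$ and $S \subseteq O$. By \eqref{eq:path}, $f(K)=c$. Moreover, $\Gamma_K(\Sigma)$ has an $a$--$b$ path with interior in $S$, and all such paths use the edge $st$. In particular, $s$ and $t$ are in the top corner. After swapping $a$ and $b$ if necessary, one such path reads $a, \ldots, s, t, \ldots, b$. Then:
\begin{itemize}
\item If $a \in U$, then $\Sigma_{at|K}=0$, since otherwise $a, t, \ldots, b$ would avoid the edge $st$. So $f(Ka)=c$.
\item If $b \in U$, then likewise $\Sigma_{bs|K}=0$. So $f(Kb)=c$.
\item If $a,b \in U$, then also $\Sigma_{ab|K}=0$. So $\Sigma_{bs|Ka}=0$ by \eqref{eq:schur}, and $f(Kab)=c$.
\end{itemize}
Call $A \cap U$ the trace of a set $A$. We have shown that $f$ equals $c$ on the trace of every corner of every square in $\Delta$.

Third, we splice. Suppose that two corners of squares in $\Delta$ are equal or adjacent in the cube. Then their traces are equal or joined by an open link, so they lie in the same region. Hence each square in $\Delta$ has all its traces in one region. Let $p$ consist of $\gs{\Sigma}$ and the squares in $\Delta$ whose region is $T$. Then (a) and (b) hold.

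Any two squares of a three-dimensional face have equal or adjacent corners. So all the squares of $\Delta$ in that face have the same region, and $p$ agrees on the face with either $\gs{\Sigma}$ or $\gs{\Sigma^0}$. By Lemma \ref{lem:matrix}, $p$ satisfies G1--G4.
\end{proof}

\section{Hardness of Reading Dependencies}\label{sec:reading}

In this section, we turn the maze $\Lambda$ and the list $\mathcal{R}$ of Proposition \ref{pro:maze} into a graph and one statement about two sets $X \ni s$ and $Y \ni t$. We refer to $X$ and $Y$ as the two \emph{sides}. The statement makes $s$ and $t$ independent at one end of the maze, and an edge of the graph makes them dependent at the other end.

The difficulty is that this one statement must also yield all the rules. To this end, we add a node for each rule, and \emph{probes} that are tied to one element of $U$ each. Weak transitivity then passes an independence from a probe to its element. This is the contrapositive of the step that extends a dependence along a single path in \citet{Penaetal2009} and \citet{Pena2013a,Pena2013b}. The following example shows the effect.

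\begin{example}
Consider the Markov network formed by a triangle $x, a, b$ and two pendant edges $a - a'$ and $b - b'$. Two paths join $x$ to $a'$, and two join $x$ to $b'$, so the single path criterion does not identify $x \nci a'b'$. Yet this dependence is forced. Suppose that $x \ci_p a'b'$. We have $x \ci_p a' \mid a$ by separation, and $a \nci_p a'$ by the single path criterion. So $x \ci_p a$ by weak transitivity, and likewise $x \ci_p b$. Composition and weak union give $x \ci_p a \mid b$, which the single path criterion excludes.
\end{example}

For a rule $\rho \in \mathcal{R}$, say $k \ci Be \mid C$, let $\lambda_\rho \in \mathbb{C}^U$ have the entry 1 at $k$, the entries $-\Lambda_C^{-1} \Lambda_{Ck}$ on $C$, and zeros elsewhere. Then
\begin{equation}\label{eq:residual}
\lambda_\rho^T \Lambda_{Uw} = 0 \ \text{ for all } w \in BCe, \qquad \lambda_\rho^T \Lambda_{Uk} = \Lambda_{kk|C} \neq 0.
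\end{equation}
In both constructions below, each $u \in U$ has two probes $u' \in X$ and $u'' \in Y$, and each rule $\rho$ has a node $r_\rho$ on the side that does not contain its terminal $e$.

\subsection{Covariance Graphs and Markov Networks}

Let $V = UXY$, with no nodes other than those just listed. Extend $\Lambda$ to a matrix $\Sigma$ over $V$ as follows.
\begin{itemize}
\item $\Sigma_{u'U}$ and $\Sigma_{u''U}$ are the indicator vector of $u$, and $\Sigma_{r_\rho U} = \lambda_\rho^T \Lambda_U$.
\item $\Sigma_{xy} = \Sigma_{xU} \Lambda_U^{-1} \Sigma_{Uy}$ for all $(x,y) \in X \times Y$ except $(s,t)$.
\item The entries between distinct nodes of the same side are zero.
\item $\Sigma_{st}$ and the diagonal entries of $XY$ are generic.
\end{itemize}
Let $G$ join two distinct nodes when their entry is nonzero. In particular, it joins $s$ and $t$. Linear algebra over $\mathbb{Q}(\iota)$ computes $G$ in polynomial time.

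\begin{lemma}\label{lem:covrules}
Let $p$ be a semigraphoid with composition and weak transitivity whose covariance graph is $G$. If $X \ci_p Y \mid U$, then $p$ contains every rule in $\mathcal{R}$.
\end{lemma}

\begin{proof}
Let $\rho$ be $k \ci Be \mid C$, let $r=r_\rho$, and let $N$ be the side that contains $e$. We show by downward induction that
\begin{equation}\label{eq:down}
r \ci_p N \cup (U \setminus K) \mid K \qquad \text{whenever } Ck \subseteq K \subseteq U.
\end{equation}
This holds for $K=U$ by assumption. Suppose that it holds for $K$. Take $w \in K \setminus Ck$, and let $\hat{w}$ be its probe in $N$. The entry $\Sigma_{r\hat{w}}$ is the $w$-th entry of $\lambda_\rho$, which is zero. Then:
\begin{itemize}
\item[1.] $\hat{w} \ci_p r \cup (K \setminus w)$ by composition, as $\hat{w}$ is adjacent to none of these nodes.
\item[2.] $r \ci_p \hat{w} \mid K \setminus w$ by weak union on 1, and $r \ci_p \hat{w} \mid K$ by \eqref{eq:down}.
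\item[3.] $\hat{w} \nci_p w \mid K \setminus w$. Otherwise, contraction with 1 would give $\hat{w} \ci_p w$, although these nodes are adjacent.
\item[4.] $r \ci_p w \mid K \setminus w$ by weak transitivity on 2 and 3.
\end{itemize}
Contraction on 4 and \eqref{eq:down} gives \eqref{eq:down} for $K \setminus w$.

In particular, $r \ci_p Be \mid Ck$. By \eqref{eq:residual}, $r$ is adjacent to $k$ and to no node in $BCe$. So $r \ci_p BCe$ by composition. From this, $r \ci_p Be \mid C$ by weak union, and $r \nci_p k \mid C$ as in step 3. Weak transitivity now gives $k \ci_p Be \mid C$.
\end{proof}

\begin{theorem}\label{the:covariance}
Deciding whether a covariance graph forces a given dependence is PSPACE-hard.
\end{theorem}

\begin{proof}
We show that $G$ forces $X \nci Y \mid U$ exactly in the accepting case.

In the accepting case, suppose that $p$ is as in Lemma \ref{lem:covrules} and $X \ci_p Y \mid U$. Then $p$ contains $\mathcal{R}$ and $s \ci t \mid U$. By Proposition \ref{pro:maze} and Lemma \ref{lem:travel}, $s \ci_p t$. This contradicts the edge between $s$ and $t$.

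In the rejecting case, apply Lemma \ref{lem:splice} with $H = \emptyset$, $O = XY$, and $T$ the region of $U$. The resulting gaussoid $p$ contains $(xy|U)$ for all $x \in X$ and $y \in Y$, by (a) for the pair $(s,t)$ and by the definition of $\Sigma$ for the rest. So $X \ci_p Y \mid U$. By (b), the only square $(ab|\emptyset)$ that could be in $p \setminus \gs{\Sigma}$ is $(st|\emptyset)$, and it is not because $\emptyset \notin T$. So $G$ is the covariance graph of $p$.
\end{proof}

\begin{theorem}\label{the:markov}
Deciding whether a Markov network forces a given marginal dependence $X \nci Y$ is PSPACE-hard. This remains true if WTC graphoids are replaced by all graphoids with weak transitivity.
\end{theorem}

\begin{proof}
Define the dual $p^*$ of a model $p$ by letting $X \ci_{p^*} Y \mid Z$ mean $X \ci_p Y \mid V \setminus XYZ$. Duality is an involution. It preserves symmetry and contraction, exchanges decomposition with weak union, and exchanges intersection with composition. For semigraphoids, it also preserves weak transitivity. To check this, let $Z' = V \setminus XYZk$. The antecedent for $p^*$ says that $X \ci_p Y \mid Z'k$ and $X \ci_p Y \mid Z'$. So, say, $X \ci_p k \mid Z'$. Contraction and weak union give $X \ci_p k \mid Z'Y$, that is, $X \ci_{p^*} k \mid Z$.

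Now take $G$, $X$ and $Y$ from the construction above. The graph $G$ is the Markov network of $p$ if and only if it is the covariance graph of $p^*$. Also, $X \ci_p Y$ if and only if $X \ci_{p^*} Y \mid U$. Both claims follow from the proof of Theorem \ref{the:covariance}, whose accepting case does not use intersection.
\end{proof}

\subsection{Bayesian Networks}

Here, the two sides are made marginally independent by extra root nodes, which cancel the unwanted entries between them. Add a node $n$, with a probe $n' \in X$. Give each $o \in XY$ a vector $\lambda_o \in \mathbb{C}^{Un}$ as follows, where $\delta$ denotes an indicator vector:
\begin{gather*}
\lambda_s = \Lambda_U^{-1} \Lambda_{Us} + \delta_n, \qquad \lambda_t = \Lambda_U^{-1} \Lambda_{Ut}, \qquad \lambda_{r_\rho} = \lambda_\rho,\\
\lambda_{u'} = \delta_u, \qquad \lambda_{u''} = \delta_u - \Lambda_{us} \delta_n, \qquad \lambda_{n'} = \delta_n.
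\end{gather*}
For $(x,y) \in X \times Y$ other than $(s,t)$, let $\gamma_{xy} = \lambda_x^T (\Lambda_U \oplus 1) \lambda_y$. Whenever $\gamma_{xy} \neq 0$, add a node $h_{xy}$. Its coordinate is $1$ in $\lambda_x$, $-\gamma_{xy}$ in $\lambda_y$, and $0$ in the other vectors. Note that there is no node $h_{sy}$, by \eqref{eq:residual} and the choice of $\lambda_{u''}$.

Let $H$ consist of $n$ and the nodes $h_{xy}$. Let $W = UH$ and $V = WXY$. Define $\Sigma$ by
\[
\Sigma_W = \Lambda_U \oplus \mathrm{Id}_H, \qquad \Sigma_{oW} = \lambda_o^T \Sigma_W, \qquad \Sigma_{o_1 o_2} = \lambda_{o_1}^T \Sigma_W \lambda_{o_2}
\]
for $o, o_1, o_2 \in XY$, except that $\Sigma_{st}$ and the diagonal entries of $XY$ are generic. Then, $\Sigma$ extends $\Lambda$ and meets the assumptions of Lemma \ref{lem:splice} with $O=XY$. Moreover, $\Sigma_{xy}=0$ for all $(x,y) \in X \times Y$ other than $(s,t)$.

Order $V$ by listing $U$, $H$, $s$, $t$, and then the remaining nodes. Let $G$ be the Bayesian network of $\gs{\Sigma}$ given by \eqref{eq:bn}. That is, $pa(v)$ is the support of the regression vector $\Sigma_{pr(v)}^{-1} \Sigma_{pr(v),v}$. This has the following consequences.
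\begin{itemize}
\item The edges within $U$ depend on $\Lambda_U$ alone, and the nodes in $H$ are roots.
\item For $o \in XY \setminus t$, the regression vector is $\lambda_o$. So $pa(o)$ is its support.
\item For $t$, the regression vector is $\lambda_t - \kappa \lambda_s + \kappa \delta_s$, where $\kappa = \Sigma_{st|W} / \Sigma_{ss|W}$ is transcendental. So $pa(t)$ consists of $s$ and the supports of $\lambda_s$ and $\lambda_t$.
\end{itemize}
Thus, $G$ can be computed in polynomial time. Every node in $XY \setminus s$ is childless. The descendants of $h_{xy}$ are just $x$ and $y$. Those of $n$ are among $s$, $t$ and the probes.

\begin{lemma}\label{lem:transfer}
Let $G$ be a Bayesian network of a WTC graphoid $p$. Let $o$, $k$, $C$, $D$ and $R$ be disjoint, with $o$ a childless node and $k \in pa(o) \subseteq kCR \subseteq pr(o)$. Suppose that $R$ is a set of roots with no descendant in $kCD$. If $o \ci_p D \mid C$, then $k \ci_p D \mid C$.
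\end{lemma}

\begin{proof}
By d-separation, $o \ci_p D \mid kCR$ and $R \ci_p kCD$. Weak union and contraction give $o \ci_p D \mid kC$. By weak transitivity, it suffices to rule out $o \ci_p k \mid C$. Together with $R \ci_p k \mid C$, this would give $o \ci_p k \mid CR$ by composition and weak union, against \eqref{eq:edge}.
\end{proof}

\begin{lemma}\label{lem:bnrules}
Let $G$ be a Bayesian network of a WTC graphoid $p$. If $X \ci_p Y$, then $n \ci_p t$ and $p$ contains every rule in $\mathcal{R}$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:transfer} three times, always with $R = (pa(o) \cap H) \setminus k$.

First, take $o = n'$, with $n$ in the role of $k$, $D = t$, and an empty conditioning set. Since $\gamma_{n't}=0$, no node in $R$ has $t$ as a descendant. We obtain $n \ci_p t$.

Second, let $\rho$ be $k \ci Be \mid C$, let $r = r_\rho$, and let $w \in BC$. Take as $o$ the probe of $w$ on the side opposite to $r$, with $w$ in the role of $k$, $D = r$, and an empty conditioning set. By \eqref{eq:residual}, no node $h$ was added for the pair formed by $o$ and $r$. Also, $r$ is not a descendant of $n$. We obtain $w \ci_p r$. In addition, $e \ci_p r$ because these nodes are on opposite sides. Hence $r \ci_p Be \mid C$ by composition and weak union.

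Third, take $o = r$ and $D = Be$, with the $k$ and $C$ of the rule. By \eqref{eq:residual}, no node $h$ was added for the pair formed by $r$ and $e$. So no node in $R$ has $e$ as a descendant. We obtain $k \ci_p Be \mid C$.
\end{proof}

\begin{theorem}\label{the:bn}
Deciding whether a Bayesian network forces a given marginal dependence $X \nci Y$ is PSPACE-hard.
\end{theorem}

\begin{proof}
We show that $G$ forces $X \nci Y$ exactly in the accepting case.

In the accepting case, suppose that $G$ is a Bayesian network of a WTC graphoid $p$ with $X \ci_p Y$. Then:
\begin{itemize}
\item[1.] $s \ci_p t \mid U$ by $s \ci_p t$, Proposition \ref{pro:maze}, and Lemmas \ref{lem:travel} and \ref{lem:bnrules}.
\item[2.] $n \ci_p t$ by Lemma \ref{lem:bnrules}, and $n \ci_p U$ by d-separation.
\item[3.] $n \ci_p t \mid U$ by composition and weak union on 2.
\item[4.] $s \ci_p t \mid Un$ by composition and weak union on 1 and 3.
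\item[5.] $s \ci_p H \setminus n \mid Un$ by d-separation.
\item[6.] $s \ci_p t \mid W$ by composition and weak union on 4 and 5.
\end{itemize}
This contradicts \eqref{eq:bn}, since $s \in pa(t)$ and $pr(t) \setminus s = W$.

In the rejecting case, apply Lemma \ref{lem:splice} with $T$ the region of $\emptyset$. The resulting gaussoid $p$ contains $(xy|\emptyset)$ for all $x \in X$ and $y \in Y$, so $X \ci_p Y$. The top corner of any square in \eqref{eq:bn} is an initial segment of the order. If it contains $t$, then it contains $U$, and $U \notin T$. So, by (b), $p$ and $\gs{\Sigma}$ agree on all these squares. Hence $G$ is a Bayesian network of $p$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

A criterion is sound and strongly complete when it identifies exactly the forced dependencies. Theorems \ref{the:covariance}--\ref{the:bn} therefore have the following consequence.

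\begin{corollary}
Consider a sound and strongly complete criterion for covariance graphs, Markov networks or Bayesian networks. If it can be evaluated in polynomial time, then $\mathrm{P}=\mathrm{PSPACE}$. If its positive verdicts have certificates checkable in polynomial time, then $\mathrm{NP}=\mathrm{PSPACE}$. If it can be evaluated within the polynomial hierarchy, then that hierarchy equals $\mathrm{PSPACE}$.
\end{corollary}

The last case includes every criterion that quantifies a fixed number of times over nodes, sets of nodes, paths or subgraphs, and then tests a polynomial time condition. The single path criteria have this form. So their lack of strong completeness cannot be repaired by a more elaborate condition of the same kind. The corollary extends to any family of graphs that contains one of the three above with the same notion of minimality.

The result has some limits. First, it is a lower bound. The three problems are in coNEXP, since one can guess a counterexample model of exponential size and check it, and we have not determined their exact complexity. Second, both $X$ and $Y$ grow with the input, so nothing follows for dependencies between a few variables. Third, it does not exclude a criterion for arbitrary Bayesian networks that is complete in the restricted sense of Section \ref{sec:introduction}. Finally, it concerns reasoning from the WTC graphoid properties. We do not claim that the models of Lemma \ref{lem:splice} come from probability distributions.

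\section{Hardness of the Implication Problem}\label{sec:implication}

In this section, we dispense with the graph. The implication problem for a class $\mathcal{C}$ of independence models takes a list of statements and a goal statement. It asks whether every model in $\mathcal{C}$ that contains the list also contains the goal. Lemma \ref{lem:travel} relies on composition, but one translation removes the need for it.

\begin{theorem}\label{the:implication}
Let $\mathcal{C}$ be any class of semigraphoids that contains all the WTC graphoids. Then, the implication problem for $\mathcal{C}$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Let $V = U \cup \{s,t\}$. The goal is $s \ci t \mid I_1$. The list consists of $s \ci t \mid I_0$ and, for every arc $u \ra v$, the statements
\begin{equation}\label{eq:list}
v \ci B_{uv}\, s \mid ut \qquad \text{and} \qquad u \ci B_{uv}\, t \mid v.
\end{equation}

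Let $p$ be a semigraphoid that contains the list. Suppose that $s \ci_p t \mid I$, and that $I \ra J$ is a step along $u \ra v$. Recall that $I \cap J \subseteq B_{uv}$ and $Iv = Ju$. Then:
\begin{itemize}
\item[1.] $s \ci_p v \mid It$ and $t \ci_p u \mid J$ by weak union on \eqref{eq:list}.
\item[2.] $s \ci_p tv \mid I$ by contraction on $s \ci_p t \mid I$ and 1.
\item[3.] $s \ci_p t \mid Ju$ by weak union on 2.
\item[4.] $s \ci_p t \mid J$ by contraction on 3 and 1.
\end{itemize}
So, in the accepting case, $p$ contains the goal by Lemma \ref{lem:tokens}.

In the rejecting case, complete $\Omega$ to a matrix $\Sigma$ with generic entries. Apply Lemma \ref{lem:splice} with $H=\emptyset$, $O=\{s,t\}$, and $T$ the region of $I_0$. The resulting gaussoid contains the rules \eqref{eq:rules} and $(st|I_0)$. It does not contain $(st|I_1)$, because $\Sigma_{st}$ is generic and $I_1 \notin T$ by Lemma \ref{lem:confined}. Now translate it by $\{t\}$. This turns \eqref{eq:rules} into \eqref{eq:list} and fixes every square $(st|K)$. By Lemma \ref{lem:translation}, we obtain a WTC graphoid that contains the list but not the goal.
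\end{proof}

\subsection{Discussion}

Theorem \ref{the:implication} covers semigraphoids, graphoids, compositional graphoids and gaussoids with a single reduction. The long derivations of \citet{Matus2002} constrain the algorithms that search for a derivation, whereas the theorem applies to every algorithm. For the first three classes, implication can be decided in exponential time by computing the closure of the list, and we leave open whether it is EXPTIME-complete.

It is instructive to compare gaussoids with regular Gaussian distributions, for which implication is complete for the universal theory of the reals \citep{Boege2021}. That theory lies in PSPACE. Thus, replacing Gaussian distributions by their axioms does not make implication easier in the worst case.

\end{document}
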